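# Limits of Invariant Federated Learning: The Exact Tractability Threshold of the Invariant Penalty for Least-Squares Clients

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how strong the invariant penalty of FedIPG can be before its objective becomes intractable, for clients with strongly convex quadratic risks. Let $\lambda$ be the penalty weight, $\kappa$ the condition number, and $\theta$ a bound on each client's excess risk at the origin. Convexity is guaranteed only for $\lambda\theta\le1/2$, but tractability extends to a larger explicit threshold $\tau(\kappa)$. Up to this threshold, FedIPG started at the origin converges to the global minimum at a dimension-free $O(1/T)$ rate, and strictly below it the convergence is linear. Above it, for every $\kappa>1$, FedIPG can stall with two clients in two dimensions, and no algorithm reaches error $\epsilon\theta$ in time polynomial in the input size and $1/\epsilon$ unless P = NP. We also give a centralized algorithm for this regime whose running time is $2^{O(\kappa\lambda\theta/\epsilon)}$ times a polynomial. Under the Satisfiability Hypothesis, none of the powers of $\kappa$, $\lambda\theta$ and $1/\epsilon$ in the exponent can be lowered.

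**Index Terms**—Invariant learning, federated learning, nonconvex optimization, computational threshold, lower bounds

## I. Introduction

Federated models are often deployed on clients that took no part in training. To protect these clients, Hao, Cui, Yang, Wu, Feng and Hu [1] proposed FedIPG, in which client $i$ replaces its risk $R_i$ by
$$f_i(w)=R_i(w)+\lambda\langle\nabla R_i(w),w\rangle^2 .$$
The penalty is computed locally, so it needs no extra communication.

The convergence analysis in [1] first shows that every $f_i$ stays convex and then derives an $O(1/T)$ rate. For quadratic risks, the underlying Hessian estimate requires $\lambda\theta\le1/8$. The out-of-distribution bound of [1], however, improves as the penalized quantity shrinks, which encourages a large $\lambda$. It is therefore natural to ask how far the range of $\lambda$ can be extended, by a better analysis or by a better algorithm.

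We answer this question exactly for quadratic risks. The contributions are as follows.

- We identify a threshold $\tau(\kappa)$ with $\tau(1)=(3+2\sqrt2)/8\approx0.729$ and $\tau(\kappa)=\frac12+\frac{1+o(1)}{2\kappa^2}$ as $\kappa\to\infty$. For $\lambda\theta\le\tau(\kappa)$, FedIPG converges globally from the origin, even when its objective is nonconvex (Theorem 1).
- For $\kappa>1$ and $\lambda\theta>\tau(\kappa)$, we show that FedIPG can stall (Theorem 2) and that minimization to inverse-polynomial accuracy is NP-hard (Theorem 3). Thus, unless P = NP, no algorithm achieves a polynomial rate on a larger range of $\lambda$ than FedIPG does.
- We bound the cost of crossing the threshold by $2^{O(\kappa\lambda\theta/\epsilon)}$ times a polynomial (Theorem 4). Under the Satisfiability Hypothesis, the power of each parameter in the exponent is optimal (Corollary 1).

The results concern the time needed to optimize the penalized objective. They are not lower bounds on communication or on test risk.

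## II. Related Work

For linear predictors, the FedIPG objective coincides with IRMv1 [2], whose statistical failures are studied in [3], [4]. Wang, He and Cui [5] analyze phase transitions in the penalty weight, but those transitions concern which features are learned. Gu et al. [6] prove that deciding whether a nontrivial invariant feature set exists is NP-hard. Their problem is a search over subsets and has no penalty weight. On the positive side, Wang et al. [7] optimize a different nonconvex invariance objective efficiently under additive interventions. To our knowledge, no exact tractability threshold was known for FedIPG or IRMv1.

Our proofs use several standard tools: optimality certificates given by a positive semidefinite multiplier, gradient domination [8], and the encoding of Boolean constraints by quadratic equations. The algorithm of Section VI is inspired by the conditioning of semidefinite relaxations [9] and by Eldan's log-determinant bounds for measure decompositions [10]. Brandão and Harrow [11] give approximation schemes for related norm maximization problems, with exponents of order $\epsilon^{-2}$ times logarithms of the dimension. Our exponent does not depend on the dimension.

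We avoid the Exponential Time Hypothesis, since refutations of it were announced in 2026. We use the weaker Satisfiability Hypothesis instead, as in [12].

## III. The System Model and the Threshold

### A. The Federated System Model

There are finitely many clients, with weights $a_i>0$ that sum to one.

**Assumption 1 (Least-squares clients).** Each risk has the form $R_i(w)=(w-w_i^*)^\top H_i(w-w_i^*)$, with $\mu I\preceq2H_i\preceq LI$ and $R_i(0)\le\theta$. We write $\kappa=L/\mu$.

An additive noise constant in $R_i$ changes nothing and is omitted. These risks are smooth and strongly convex, with constant Hessians and bounded minimizers. Our lower bounds therefore also apply to the wider class of risks considered in [1].

Rescale $w$ by $\sqrt{2\theta/\mu}$ and divide the objective by $\theta$. This replaces $\lambda$ by $\lambda\theta$, so **from now on**
$$I\preceq H_i\preceq\kappa I,\qquad \theta_i:=R_i(0)\le1,\qquad\lambda>0 .$$
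Put $b_i=H_iw_i^*$, so that $b_i^\top H_i^{-1}b_i=\theta_i$. Define
$$q_i(w)=w^\top H_iw-b_i^\top w,\qquad \nu=\frac1{8\lambda},\qquad Y_i(w)=q_i(w)+\nu .$$
Since $\langle\nabla R_i(w),w\rangle=2q_i(w)$, the global objective is
$$F=\sum_ia_if_i,\qquad f_i=R_i+4\lambda q_i^2,\qquad F^*=\min F=F(w^*).$$
One round of FedIPG with full participation is $w^{t+1}=w^t-\eta\nabla F(w^t)$.

We have $F(0)\le1$ and $\|w_i^*\|\le1$. Hence
$$F(w)\le1\ \Longrightarrow\ \|w\|\le\sum_ia_i\big(\|w-w_i^*\|+\|w_i^*\|\big)\le2. \tag{1}$$
Expanding the squares gives, for all $w$ and $u$,
$$F(w+u)=F(w)+\nabla F(w)^\top u+u^\top M(w)u+4\lambda\sum_ia_i\big(q_i(w+u)-q_i(w)\big)^2, \tag{2}$$
where $M(w)=\nu^{-1}\sum_ia_iY_i(w)H_i$.

The function $q_i$ has minimum $-\theta_i/4$, attained at $w_i^*/2$. Its gradient vanishes there, so (2) shows that $f_i$ is convex exactly when $\lambda\theta_i\le1/2$. (Theorem 4 of [1] is printed with $1/(8\mu)$ in place of the $1/8$ given by its proof. The range cannot depend on $\mu$ in this way, because $w$ can be rescaled.)

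### B. The Threshold

Let $\mathcal X_\nu=\{x:x-x^2>\nu\}$. This interval is nonempty exactly when $\lambda>1/2$. For $z>0$ and $x\in\mathcal X_\nu$, set
$$A(z)=2z^2+z+\frac{\nu z}{z^2+z+\nu},\qquad B(x)=2x^2-x+\frac{\nu x}{x-x^2-\nu}.$$
The function $A$ is increasing, because $A'(z)\ge1-\nu z^2/(z^2+\nu)^2>0$. Define
$$\Gamma_\kappa(\lambda)=\min_{x\in\mathcal X_\nu}\frac{B(x)}{A(\sqrt\kappa\,x)},\qquad \tau(\kappa)=\sup\{\lambda:\Gamma_\kappa(\lambda)\ge\kappa\}. \tag{3}$$
The minimum is attained, since $B\to\infty$ at both ends of $\mathcal X_\nu$. We set $\Gamma_\kappa(\lambda)=\infty$ if $\mathcal X_\nu$ is empty.

**Lemma 1 (Profile of the threshold).**

(a) $\Gamma_\kappa(\lambda)>\kappa$ for $\lambda<\tau(\kappa)$, $\Gamma_\kappa(\lambda)\ge\kappa$ for $\lambda=\tau(\kappa)$, and $\Gamma_\kappa(\lambda)<\kappa$ for $\lambda>\tau(\kappa)$.

(b) $\tau$ is nonincreasing, and $1/2<\tau(\kappa)\le\tau(1)=(3+2\sqrt2)/8$. Moreover, $\tau(\kappa)=\frac12+\frac{1+o(1)}{2\kappa^2}$ as $\kappa\to\infty$.

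*Proof:* (a) We can factor
$$\frac{B(x)}{A(z)}=\frac{x(1-x)}{z(1+z)}\cdot\frac{2x^2-x+2\nu}{2z^2+z+2\nu}\cdot\frac{z^2+z+\nu}{x-x^2-\nu}.$$
For $z\ge x$, the last two factors increase strictly with $\nu$, and only the middle factor can be nonpositive. Also, $\mathcal X_\nu$ grows as $\nu$ decreases. So $\Gamma_\kappa(\lambda)\le\kappa$ implies $\Gamma_\kappa(\lambda')<\kappa$ for every $\lambda'>\lambda$. The set $\{\lambda:\Gamma_\kappa(\lambda)<\kappa\}$ is open by continuity at fixed $x$. It is nonempty because $B(1/2)\to0$ as $\nu\to0$. This proves (a).

(b) Monotonicity holds because $\kappa A(\sqrt\kappa x)$ increases with $\kappa$.

For $\kappa=1$, put $p=x^2+\nu$. Then $B(x)-A(x)=-2x+2\nu xp/(x^2-p^2)$, which is negative exactly when $p^2-(1-\nu)p+\nu<0$. For $\nu<1/4$, such a $p$ exists exactly when $\nu<3-2\sqrt2$. It satisfies $p-\nu>p^2$ and so corresponds to some $x\in\mathcal X_\nu$. This gives $\tau(1)$.

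Finally, let $r=1/4-\nu$, so that $x-x^2-\nu=r-(x-1/2)^2$. As $r\downarrow0$, the interval $\mathcal X_\nu$ shrinks to $1/2$ and $\min B=(1+o(1))/(8r)$. Thus $\tau(\kappa)>1/2$. If $r=c/\kappa^2$ and $\kappa\to\infty$, then $A(\sqrt\kappa x)=(1+o(1))\kappa/2$, so $\Gamma_\kappa/\kappa\to1/(4c)$. The transition is at $c=1/4$, and $\lambda=1/(2-8r)$ gives the expansion. ∎

## IV. Convergence Analysis of FedIPG up to the Threshold

By (2), a stationary point with $M(w)\succeq0$ is a global minimizer. Clients with $Y_i<0$ contribute negative curvature to $M$, but they also pull $w$ away from the origin. At a stationary point, other clients must balance this pull, and those clients contribute positive curvature. The threshold is the point where this compensation stops being sufficient.

**Lemma 2 (Curvature at approximately stationary points).** Let $\lambda\le\tau(\kappa)$. There is $c=c(\kappa,\lambda)\in[0,1/2]$, with $c>0$ if $\lambda<\tau(\kappa)$, such that
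$$M(w)\succeq\big(c-24\|\nabla F(w)\|\big)I\qquad\text{whenever }\|w\|\le2 .$$

*Proof:* Let $r=\|w\|$ and $x_i=(w^\top H_iw)^{1/2}\in[r,\sqrt\kappa r]$. By Cauchy–Schwarz, $|Y_i-x_i^2-\nu|=|b_i^\top w|\le x_i$. If $\sqrt\kappa r\le\nu/2$, then every $Y_i\ge\nu/2$ and $M\succeq I/2$. So assume $\sqrt\kappa r\ge\nu/2$.

Since $\langle\nabla q_i,w\rangle=q_i+x_i^2$, we have
$$\nu\langle\nabla f_i,w\rangle=q_i(q_i+x_i^2+2\nu)=\psi(x_i,Y_i),\qquad \psi(x,Y):=Y^2+x^2Y-\nu(\nu+x^2). \tag{4}$$
The ratio $\psi/Y=Y+x^2-\nu(\nu+x^2)/Y$ increases with $Y$ on each half-line. It equals $A(x)$ at $Y=x^2+x+\nu$. For $x\in\mathcal X_\nu$, it equals $B(x)$ at $Y=x^2-x+\nu$.

Write $\Gamma=\Gamma_\kappa(\lambda)$. If $\lambda<\tau(\kappa)$, choose $\omega\in(0,1)$ with $\omega\Gamma>\kappa$. If $\lambda=\tau(\kappa)$, take $\omega=1$. Put $\beta=\omega/A(\sqrt\kappa r)\le2/\nu$, and consider the compact set of triples $(r,x,Y)$ with
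$$\frac{\nu}{2\sqrt\kappa}\le r\le2,\qquad r\le x\le\sqrt\kappa r,\qquad |Y-x^2-\nu|\le x .$$
On this set there are three cases.

- If $Y>0$, then $\psi\le A(x)Y\le A(\sqrt\kappa r)Y$, so $\beta\psi\le\omega Y$.
- If $Y=0$, then $\psi<0$.
- If $Y<0$, then $x\in\mathcal X_\nu$ and $\psi/Y\ge B(x)\ge\Gamma A(\sqrt\kappa x)\ge\Gamma A(\sqrt\kappa r)$, so $\beta\psi\le\omega\Gamma Y$.

Hence the continuous function $\min\{Y,\kappa Y\}-\beta\psi$ has minimum $c'\ge0$ on this set, and $c'>0$ if $\lambda<\tau(\kappa)$. Since $Y_iH_i\succeq\min\{Y_i,\kappa Y_i\}I$, averaging over the clients gives
$$M\succeq\big(c'/\nu+\beta\langle\nabla F,w\rangle\big)I\succeq\big(c'/\nu-32\lambda\|\nabla F\|\big)I .$$
By Lemma 1, $32\lambda\le24$. Take $c=\min\{1/2,c'/\nu\}$. ∎

**Theorem 1 (Global convergence of FedIPG).** Let $\lambda\le\tau(\kappa)$. Then every stationary point of $F$ is a global minimizer. With $w^0=0$ and $\eta=1/(500\kappa^2)$,
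$$F(w^T)-F^*\le C\kappa^2/T$$
for an absolute constant $C$. If $\lambda<\tau(\kappa)$, then also $F(w^T)-F^*\le(1-c_1)^T$, where $c_1>0$ depends only on $\kappa$ and $\lambda$.

*Proof:* If $\|w\|>1$, then every $q_i(w)>0$, and (4) shows that $w$ is not stationary. Lemma 2 and (2) then give the first claim.

On the ball of radius 3, we have $|q_i|\le12\kappa$, $\|\nabla q_i\|\le7\kappa$ and $\|\nabla R_i\|\le8\kappa$. So $\|\nabla F\|$ and $\|\nabla^2F\|$ are both at most $8\kappa+672\lambda\kappa^2\le500\kappa^2$ there. Let $g_t=\|\nabla F(w^t)\|$ and $e_t=F(w^t)-F^*$. By induction and (1), $\|w^t\|\le2$, each step has length at most one, and
$$e_{t+1}\le e_t-\eta g_t^2/2 . \tag{5}$$
Apply (2) and Lemma 2 with $u=w^*-w^t$, which has norm at most 4:
$$e_t\le g_t\|u\|-(c-24g_t)\|u\|^2 . \tag{6}$$
This gives $e_t\le388g_t$. By (5), $1/e_t$ grows by at least $\eta/(2\cdot388^2)$ per round, which is the first rate.

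Now let $c>0$. If $g_t\le c/48$, then (6) gives $e_t\le g_t^2/(2c)$. Otherwise, $e_t\le1\le(48g_t/c)^2$. In both cases $g_t^2\ge(c/48)^2e_t$, and (5) gives the linear rate. ∎

## V. Lower Bounds above the Threshold

### A. A Two-Client Example

Let $\kappa>1$ and $\lambda>\tau(\kappa)$. By Lemma 1 and continuity, there are rational numbers
$$x\in\mathcal X_\nu,\quad k\in[1,\sqrt\kappa],\quad h\in(1,\kappa)\qquad\text{with}\qquad B(x)<hA(kx). \tag{7}$$
Write $w=(y,u)\in\mathbb R\times\mathbb R^d$ and consider two clients with
$$R_-=(y-1)^2+h\|u\|^2,\qquad R_+=(ky+1)^2+\|u\|^2 .$$
Both satisfy the normalized Assumption 1.

**Theorem 2 (Failure of FedIPG).** There are $a\in(0,1)$, $v>0$ and $\Delta_1>0$, independent of $d\ge1$, for which $F_0=af_-+(1-a)f_+$ has two properties:

(a) It attains its minimum $F_0^*$ at every point with $y=x$ and $\|u\|^2=v$.

(b) $F_0(y,u)\ge F_0^*+\Delta_1$ whenever $\|u\|^2\le v/2$.

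In particular, FedIPG started at the origin has error at least $\Delta_1$ in every round, for any step sizes.

*Proof:* Put $z=kx$. At a point with $y=x$ and $\|u\|^2=v$,
$$Y_-=x^2-x+\nu+hv,\qquad Y_+=z^2+z+\nu+v .$$
Restrict to $0\le v<(x-x^2-\nu)/h$, so that $Y_-<0$ and $v<1/4$. Differentiation gives
$$\nu x\,\partial_yf_-=Y_-B_v,\qquad B_v:=2x^2-x+\nu x/|Y_-|,$$
$$\nu x\,\partial_yf_+=Y_+A_v,\qquad A_v:=2z^2+z+\nu z/Y_+ .$$
At $v=0$, (7) says that $B_v<hA_v$. As $v$ grows, $B_v$ increases to infinity while $A_v$ decreases. Fix the unique $v>0$ with $B_v=hA_v$, and define $a$ by
$$ahY_-+(1-a)Y_+=0 . \tag{8}$$
Both $\partial_yF_0$ and $\nabla_uF_0$ are multiples of the left side of (8), so the point is stationary. At this point,
$$M=\operatorname{diag}(\mu_0,0,\dots,0),\qquad \mu_0=\nu^{-1}a|Y_-|(hk^2-1)>0 .$$
Identity (2) proves (a). It also gives
$$F_0(y,u)\ge F_0^*+\mu_0(y-x)^2+4\lambda a\big[(y-x)(y+x-1)+h(\|u\|^2-v)\big]^2 .$$
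Suppose $\|u\|^2\le v/2$. If $|y-x|\le v/8$, then $|(y-x)(y+x-1)|\le v/4$, so the bracket is at most $-v/4$. Otherwise $\mu_0(y-x)^2\ge\mu_0v^2/64$. So (b) holds with
$$\Delta_1=v^2\min\{\lambda a/4,\ \mu_0/64\}.$$
Finally, $\nabla_uF_0(y,0)=0$, so the iterates never leave $u=0$. ∎

### B. Encoding a Formula in the Client Hessians

A random start might avoid the failure in Theorem 2. To obtain a lower bound for all algorithms, we hide a satisfiability problem in the sphere of minimizers. Call a 3-CNF formula with $n$ clauses *$\rho$-unsatisfiable* if every assignment violates at least $\rho n$ clauses.

**Lemma 3 (Mean-zero perturbations).** Given such a formula and a rational $K\ge1$, one can construct in polynomial time rational symmetric matrices $D_1,\dots,D_N$ with $\sum_jD_j=0$ and $-I\preceq D_j\preceq KI$, such that:

(a) If the formula is satisfiable, some $u\ne0$ has $u^\top D_ju=0$ for all $j$.

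(b) If it is $\rho$-unsatisfiable, then for every $u$,
$$\frac1N\sum_j(u^\top D_ju)^2\ge2^{-19}\rho\min\{1,K/n\}\|u\|^4 .$$

*Proof:* Duplicate clauses until their number $n'<2n$ is a power of two. Replace each clause $l_1\vee l_2\vee l_3$ by the not-all-equal constraints $\mathrm{NAE}(l_1,l_2,o)$ and $\mathrm{NAE}(\bar o,l_3,o_0)$. Here $o$ is a fresh variable and $o_0$ is shared by all clauses.

Negating all variables preserves these constraints, so we may take $o_0$ to be false. Some value of $o$ then satisfies both constraints exactly when the clause is true. Thus satisfiability is preserved, and in case (b) every assignment violates at least $\rho n$ constraints.

Introduce a real variable $s_j$ for each Boolean variable, and read literals as $\pm s_j$. For each constraint, list its three literals and their sum. This gives $P=8n'$ linear forms $\alpha_1,\dots,\alpha_P$.

Let $d_j\ge1$ be the number of occurrences of variable $j$, and put $u_j=2\lceil\sqrt{d_j}\rceil s_j$. Since $\sum_\ell\alpha_\ell^2$ lies between $\sum_jd_js_j^2$ and $4\sum_jd_js_j^2$,
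$$\|u\|^2/16\le\sum_\ell\alpha_\ell^2\le\|u\|^2 . \tag{9}$$

Write $z_\ell=\alpha_\ell^2$, and let $\bar z$ be the mean of these numbers. A satisfying $\pm1$ assignment makes every $z_\ell$ equal to one.

In case (b), take any $u$ and assign the variables according to the signs of the $s_j$. In a violated constraint, the three literal values are all nonnegative or all nonpositive. Either one of them has square at most $\bar z/4$, or their sum has square at least $9\bar z/4$. By (9), $\bar z\ge\|u\|^2/(256n)$. Therefore
$$\sum_\ell(z_\ell-\bar z)^2\ge\tfrac9{16}\rho n\bar z^2\ge2^{-17}\rho\|u\|^4/n . \tag{10}$$

Let $J\ge2$ be the largest power of two not exceeding $\min\{K,n\}+1$. Then $J-1\ge\min\{K,n\}/4$. Identify the indices $\ell$ with the field of $P$ elements, and fix a subset of size $P/J$. For each of the $N=P(P-1)$ invertible affine maps of the field, let $S$ be the image of this subset and define
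$$u^\top D_Su=\sum_\ell\big(J\mathbf 1_S(\ell)-1\big)z_\ell .$$
The eigenvalue bounds follow from (9). For each $S$, the coefficients sum to zero over $\ell$, which proves (a).

The affine maps act uniformly on points and on ordered pairs of distinct points. Hence the matrices average to zero, and
$$\mathbb E_S(u^\top D_Su)^2=J^2\,\mathbb E_S\Big(\sum_{\ell\in S}(z_\ell-\bar z)\Big)^2=\frac{(J-1)P}{P-1}\sum_\ell(z_\ell-\bar z)^2 .$$
Together with (10), this proves (b). ∎

### C. Hardness for All Algorithms

**Theorem 3 (Reduction from satisfiability).** Fix rational $\kappa>1$ and $\lambda>\tau(\kappa)$. There is a polynomial-time map from a 3-CNF formula with $n$ clauses and a rational $\rho\in(0,1]$ to a rational instance satisfying Assumption 1 and a rational $\zeta$, such that
$$\text{satisfiable}\ \Rightarrow\ F^*\le\zeta,\qquad\qquad \rho\text{-unsatisfiable}\ \Rightarrow\ F^*\ge\zeta+\Delta .$$
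Here $\Delta=c_2\rho/n$, with $c_2=c_2(\kappa,\lambda)>0$.

If $\kappa\ge2$ and $\lambda\ge1$, these two parameters may be part of the input. In that case one can take $\Delta=c_3\rho\min\{1,\kappa\lambda/n\}$, with an absolute constant $c_3>0$.

*Proof:* Choose $\gamma>0$ and $K\ge1$ with $h-\gamma\ge1$ and $h+\gamma K\le\kappa$. In Theorem 2, replace the client $R_-$ by $N$ clients of weight $a/N$ each, with risks $R_-+\gamma u^\top D_ju$. They satisfy the normalized Assumption 1. Because $\sum_jD_j=0$, all terms linear in $D_j$ cancel:
$$F=F_0+\frac{4\lambda a\gamma^2}{N}\sum_j(u^\top D_ju)^2 .$$

If the formula is satisfiable, scale the vector of Lemma 3(a) so that $\|u\|^2=v$. This gives $F^*=F_0^*$.

If the formula is $\rho$-unsatisfiable, use Theorem 2(b) when $\|u\|^2\le v/2$, and Lemma 3(b) otherwise. This gives $F^*\ge F_0^*+\Delta_0$, where
$$\Delta_0=\min\big\{\Delta_1,\ 2^{-19}\lambda a\gamma^2v^2\rho\min\{1,K/n\}\big\}.$$
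For fixed $\kappa$ and $\lambda$, take $K=1$ and $\gamma=\min\{h-1,\kappa-h\}$. Then $\Delta_0=\Omega(\rho/n)$.

For $\kappa\ge2$ and $\lambda\ge1$, take
$$x=\tfrac12,\quad k=1,\quad h=\tfrac32,\quad\gamma=\tfrac12,\quad K=2\kappa-3\ge\kappa/2 .$$
Here $\nu\le1/8$, so $B(1/2)\le1/2<A(1/2)$ and (7) holds. We have $Y_+\ge3/4$ and $1\le A_v\le13/12$. The equation $B_v=hA_v$ reads $|Y_-|=\nu/(3A_v)$, so $\nu/4\le|Y_-|\le\nu/3$. Using $hv=1/4-\nu-|Y_-|$ and (8), we obtain
$$v\ge\tfrac1{18},\qquad 1-a\le\tfrac1{12\lambda},\qquad\mu_0\ge\tfrac1{16}. \tag{11}$$
Hence $\Delta_0=\Omega(\rho\min\{1,\kappa\lambda/n\})$, with an absolute constant.

It remains to make the instance rational. Bisection computes $v$, $a$ and $F_0^*$ to any required number of bits in polynomial time. Round $a$ upward so that both $a$ and $1-a$ have relative error at most $\Delta_0/8$. Since every $f_i\ge0$ and $F^*\le1$, the minimum moves by at most $\Delta_0/8$. Any rational $\zeta\in[F_0^*+\Delta_0/8,\,F_0^*+\Delta_0/4]$ then works, for any $\Delta\le\Delta_0/2$. ∎

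The Satisfiability Hypothesis (SH) states that, for every $\alpha<1$, CNF satisfiability on inputs of length $Q$ has no deterministic $O(2^{Q^\alpha})$-time algorithm. We use the following consequence of SH and Dinur's PCP theorem, stated in [12, Corollary 5.1]. There is a constant $\rho>0$ such that, for every $\alpha<1$, no $O(2^{n^\alpha})$-time algorithm distinguishes satisfiable from $\rho$-unsatisfiable 3-CNF formulas with $n$ clauses.

**Corollary 1 (Time lower bounds).** Consider deterministic algorithms that return $w$ with $F(w)\le F^*+\epsilon$ on inputs of bit length $Q$.

(a) Fix rational $\kappa>1$ and $\lambda>\tau(\kappa)$. Unless P = NP, none runs in time $\mathrm{poly}(Q,1/\epsilon)$. Under SH, none runs in time $2^{O(\epsilon^{-\alpha})}\mathrm{poly}(Q)$ with $\alpha<1$.

(b) Under SH, none handles all $\kappa\ge2$ and $\lambda\ge1$ in time $2^{O(\kappa^{\alpha_1}\lambda^{\alpha_2}\epsilon^{-\alpha_3})}\mathrm{poly}(Q)$ if any one of the constants $\alpha_j$ is below one.

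*Proof:* With $\epsilon=\Delta/2$, evaluating $F$ at the output separates the two cases of Theorem 3. For (a), take $\rho=1/n$ for the first claim and constant $\rho$ for the second. For (b), take constant $\rho$ and $(\kappa,\lambda)=(n,1)$, $(2,n)$ or $(2,1)$. The resulting running times are $2^{O(n^{\alpha_j})}\mathrm{poly}(n)$ for $j=1,2,3$, respectively. ∎

These instances also give a computational reason for the exit strategy of [1]. All clients except $R_+$ share the minimizer $(1,0)$, where their risks and penalties vanish. If that one client exits, ordinary least squares solves the problem. For $\kappa\ge2$ and $\lambda\ge1$, its weight is at most $1/(12\lambda)$ by (11).

## VI. A Nearly Matching Algorithm above the Threshold

We now assume that the server holds all $a_i$, $H_i$ and $b_i$.

**Theorem 4 (Minimization at large penalty weights).** For $\lambda\ge1/2$ and $0<\epsilon\le1$, a deterministic algorithm finds $w$ with $F(w)\le F^*+\epsilon$ in time $2^{O(\kappa\lambda/\epsilon)}\mathrm{poly}(Q)$.

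The algorithm branches on a convex relaxation until its covariance is small in every direction, and then rounds. Put $\delta=\epsilon/(1000\kappa\lambda)$ and
$$\mathcal Z=\Big\{Z=\begin{pmatrix}1&m^\top\\m&X\end{pmatrix}\succeq0:\ \operatorname{tr}X\le4\Big\},\qquad\Sigma=X-mm^\top .$$
Define
$$\tilde R_i=\operatorname{tr}(H_iX)-2b_i^\top m+\theta_i,\qquad\tilde q_i=\operatorname{tr}(H_iX)-b_i^\top m,\qquad G(Z)=\sum_ia_i(\tilde R_i+4\lambda\tilde q_i^2).$$
The function $G$ is convex. By (1), the matrix $Z^*=(1,w^*)(1,w^*)^\top$ lies in $\mathcal Z$, and $G(Z^*)=F^*$.

**Lemma 4 (Rounding).** If $G(Z)\le2$ and $\Sigma\preceq4\delta I$, one can find in polynomial time a point $w$ with $F(w)\le G(Z)+\epsilon/4$.

*Proof:* Let $w=m+\Sigma^{1/2}\xi$, where $\xi$ has independent uniform signs. Then $\mathbb ER_i(w)=\tilde R_i$ and $\mathbb Eq_i(w)=\tilde q_i$. Put $C_i=\Sigma^{1/2}H_i\Sigma^{1/2}\preceq4\delta\kappa I$. Since $(2H_im-b_i)^\top H_i^{-1}(2H_im-b_i)=4q_i(m)+\theta_i$,
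$$\operatorname{Var}q_i(w)\le\|\Sigma^{1/2}(2H_im-b_i)\|^2+2\operatorname{tr}C_i^2\le4\delta\kappa\big(4q_i(m)+1+2\operatorname{tr}C_i\big)\le4\delta\kappa(4\tilde q_i+1).$$
Also, $\tilde q_i=\tilde R_i+(w_i^*)^\top H_i(m-w_i^*)\le\tilde R_i+\tilde R_i^{1/2}$. Hence $\sum_ia_i\tilde q_i\le2+\sqrt2$, and
$$\mathbb EF(w)\le G(Z)+240\kappa\lambda\delta=G(Z)+0.24\epsilon .$$
Since $F$ is a quartic polynomial, the signs can be fixed by conditional expectations. The remaining $0.01\epsilon$ covers the approximation of $\Sigma^{1/2}$. ∎

For a list $\mathcal C$ of convex functions on $\mathcal Z$, define
$$\Psi_{\mathcal C}(Z)=\log\det(I+\Sigma/\delta)-\frac{100}{\delta^2}\sum_{\phi\in\mathcal C}\max\{\phi(Z),0\},\qquad V_{\mathcal C}=\max_{\mathcal Z}\Psi_{\mathcal C}.$$
Let $W=Z+\operatorname{diag}(0,\delta I)\succ0$. Then $\det W=\det(\Sigma+\delta I)$, so $\Psi_{\mathcal C}$ is concave. Its first term lies in $[0,4/\delta]$.

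**Algorithm 1.** For each multiple $\zeta$ of $\epsilon/4$ in $[0,1+\epsilon/4]$, start from $\mathcal C=\{G-\zeta\}$ and explore the following tree to depth $400/\delta$.

1. Compute $Z\in\mathcal Z$ with $\Psi_{\mathcal C}(Z)\ge V_{\mathcal C}-1/100$.
2. If $\Sigma\preceq4\delta I$, close this branch. If also $G(Z)\le2$, record the point given by Lemma 4.
3. Otherwise, take a unit eigenvector $e$ of $\Sigma$ with eigenvalue $\sigma>4\delta$. Set $s=\sqrt{\sigma+\delta}$, $p=(-e^\top m,e)$ and $p_0=(1,0)$. Create three children, each adding to $\mathcal C$ one of the following functions of $Z'$:
$$s/2-p_0^\top Z'p,\qquad s/2+p_0^\top Z'p,\qquad p^\top Z'p-s^2/4 .$$

Return the recorded point with the smallest value of $F$.

*Proof of Theorem 4:* Consider a value $\zeta\in[F^*,F^*+\epsilon/4]$. Call a node *good* if $\phi(Z^*)\le0$ for every $\phi$ in its list. The root is good.

Every good node that branches has a good child. Indeed, with $\chi=e^\top(w^*-m)$, we have $p_0^\top Z^*p=\chi$ and $p^\top Z^*p=\chi^2$, and one of $\chi\ge s/2$, $\chi\le-s/2$ and $\chi^2\le s^2/4$ holds.

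At a good node, $V_{\mathcal C}\ge\Psi_{\mathcal C}(Z^*)\ge0$. So any point within $1/100$ of the maximum satisfies
$$\phi(Z)\le\delta/20\qquad\text{for all }\phi\in\mathcal C . \tag{12}$$

Let $Z$ be the point computed at a good node $\mathcal C$. Let $Z'$ be an exact maximizer at a good child $\mathcal C'$, with associated matrix $W'$. By construction,
$$p_0^\top Wp_0=1,\qquad p_0^\top Wp=0,\qquad p^\top Wp=s^2 .$$
By (12), either $|p_0^\top W'p|\ge s/2-\delta/20>s/3$, or $p^\top W'p\le s^2/4+21\delta/20<2s^2/3$. In both cases, some eigenvalue of $W^{-1/2}W'W^{-1/2}$ lies outside $[2/3,4/3]$. Writing $\omega_j$ for these eigenvalues,
$$2\log\det\frac{W+W'}2-\log\det W-\log\det W'=\sum_j\log\frac{(1+\omega_j)^2}{4\omega_j}\ge\log\frac{49}{48}>\frac1{50}.$$
Evaluate $\Psi_{\mathcal C}$ at $(Z+Z')/2$, using convexity of the penalties and $\Psi_{\mathcal C}(Z')\ge V_{\mathcal C'}$. This gives
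$$2V_{\mathcal C}\ge\Big(V_{\mathcal C}-\frac1{100}\Big)+V_{\mathcal C'}+\frac1{50},\qquad\text{so}\qquad V_{\mathcal C'}\le V_{\mathcal C}-\frac1{100}.$$

The root has value at most $4/\delta$, and good nodes have nonnegative value. Therefore some good node at depth at most $400/\delta$ closes in step 2. At that node, (12) gives $G(Z)\le F^*+\epsilon/4+\delta/20\le2$, and Lemma 4 records a point with error at most $\epsilon$.

There are $O(1/\epsilon)$ trees, each with $3^{O(1/\delta)}$ nodes. Step 1 maximizes a Lipschitz concave function over a fixed convex body, which the ellipsoid method does in time $\mathrm{poly}(Q,1/\delta)$ [13]. The bounds on $W'$ have constant-factor slack, so $e$ and $s$ may be replaced by rational approximations with polynomially many bits. ∎

## VII. Conclusion

For least-squares clients with $\kappa>1$, the $O(1/T)$ guarantee of FedIPG extends exactly to $\lambda\theta\le\tau(\kappa)$, a range strictly larger than the convex one. Unless P = NP, no other algorithm attains a polynomial rate beyond it. Above the threshold, an error inversely proportional to the logarithm of the running time is achievable, and under SH no higher power of that logarithm is. The lower bounds carry over to general smooth and strongly convex risks, but the upper bounds are proved only for quadratic ones. How the threshold changes when the Hessians vary with $w$ remains open.
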